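# Credit Bank: Optimal Tail-class Memory for Pixel-level AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel-level AUC losses for long-tail segmentation give all classes the same weight in a mini-batch, and a *Tail-class Memory Bank* supplies the classes that the batch lacks. The full-data loss also gives all pixels of a class the same weight. We determine how closely a bank with $S$ slots can meet both requirements. Existing replacement rules misplace a constant fraction of the weight for every $S$. We give a simple online rule, the *Credit Bank*, that is optimal on every stream, even against banks that know the future. For Pareto object sizes with index $\alpha$, its error is $\Theta(S^{-(\alpha-1)/(\alpha-2)})$ if $\alpha>2$, $e^{-\Theta(\sqrt S)}$ if $\alpha=2$, and $e^{-(c_\alpha+o(1))S}$ if $1<\alpha<2$, with an explicit $c_\alpha$. Heavier tails therefore need less memory at high accuracy. Finally, for every size distribution of a class that is sometimes absent, error $\varepsilon$ requires $(e-o(1))\ln(1/\varepsilon)$ slots, and the constant $e$ is sharp.

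## 1 Introduction

AUCSeg, proposed by Han et al. [1], brings AUC optimization to long-tail semantic segmentation. Its generalization analysis concerns a full-data loss, in which all pixels of a class count equally. Its training uses mini-batch losses, normalized class by class. Since a small batch misses most tail classes, a memory bank stores a few objects per class and pastes them into later batches. Han et al. compare four replacement rules empirically and leave better rules to future work.

The two losses need not agree. The full-data loss weights an object by its number of pixels, whereas training weights it by how often it is used. A bank can correct this only by holding each object until it has been used enough, and the bank has few slots. This suggests the following question:

> *How much memory is needed for the mini-batch losses to weight the pixels as the full-data loss does?*

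We measure the error by the *distortion*, the fraction of a class's weight that ends up on the wrong pixels. Our starting point is to view the bank as a queue. Each object arrives with a credit, namely the weight it is owed, and each training step pays out one unit. Credit arrives exactly as fast as it is paid, so the queue is critically loaded. A slot holds one object of any size, so a few large objects can absorb long fluctuations in the supply. For heavy-tailed sizes, the distortion is governed by rare events that fill the slots at many size scales at once. We compute the exponential rate of these events.

The paper makes three contributions:

- **An optimal bank.** Paying the smallest credit first and evicting the smallest credit minimizes the distortion on every stream (Theorem 1).
- **Matching memory bounds.** We find the optimal rate for bounded sizes and for every Pareto index, including the exact exponent when $1<\alpha<2$ (Theorem 2).
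- **A universal limit.** For a class that is sometimes absent, no size distribution allows a decay exponent above $1/e$, and Pareto laws approach this value (Theorem 3).

## 2 Related Work

### 2.1 AUC Optimization and Memory Banks

Stochastic AUC optimization is well developed at the instance level [2, 3], where all examples of a class deserve equal weight. Feature queues [4] and reservoir sampling [5] control what a memory contains at a given time. Our concern is the total weight that each item receives over training. We know of no earlier bound on this quantity for the bank of [1].

### 2.2 Size-based Scheduling

Our payment rule is the classical shortest remaining processing time (SRPT) rule [6]. For Poisson arrivals and an unlimited buffer, Schassberger [7] found the stationary queue-length distribution. The level-crossing balances in our proofs follow that approach. Bansal and Gamarnik [8] and Lin, Wierman and Zwart [9] found the heavy-traffic growth of the mean response time, including a transition at Pareto index 2. Diffusion limits under finite variance appear in [10, 11]. Loss inversely proportional to capacity is classical for critical queues [12], and push-out buffers have been studied for the throughput of completed packets [13].

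These works suggest the orders in Theorem 2(a)–(c), which we prove for the best of all finite banks. Means and diffusion limits do not determine exponentially small losses. To our knowledge, the exponent in Theorem 2(d) and the limit in Theorem 3 are also new as statements about queues.

## 3 Preliminaries

### 3.1 Pixel-level AUC Loss

Let $\mu,\nu$ be probability measures on the pixels of two classes, and let $f$ give each pixel a score in $[0,1]$. The square AUC loss has the saddle-point form [2]

$$
\begin{aligned}
\ell_f(\mu,\nu)&=\iint(1-f(x)+f(x'))^2\,d\mu(x)\,d\nu(x')\\
&=\min_{a,a'}\max_\kappa\Big\{\mathbb E_\mu(f-a)^2+\mathbb E_\nu(f-a')^2+2\kappa(1-\mathbb E_\mu f+\mathbb E_\nu f)-\kappa^2\Big\}.
\end{aligned}
$$

The full-data loss takes $\mu,\nu$ uniform. Step $t$ uses measures $\mu_t,\nu_t$ on the available pixels. Write $\bar\mu,\bar\nu$ for their time averages.

The expression in braces is affine in $(\mu,\nu)$, so its time average has saddle value $\ell_f(\bar\mu,\bar\nu)$. Averaging the pairwise form gives an additional term $-2\operatorname{Cov}_t(\mathbb E_{\mu_t}f,\mathbb E_{\nu_t}f)$. That term depends on which objects share a batch, and we do not study it.

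**Proposition 1.** *Let $\Delta=\mathrm{TV}(\bar\mu,\mu)$ and $\Delta'=\mathrm{TV}(\bar\nu,\nu)$. Then*

$$3\max(\Delta,\Delta')\le\sup_f|\ell_f(\bar\mu,\bar\nu)-\ell_f(\mu,\nu)|\le3(\Delta+\Delta').$$

It therefore suffices to study total variation, one class at a time. The propositions are proved in Appendix C.

### 3.2 Memory Banks and Distortion

Fix a class. Its $n_t$ pixels in batch $t$ form *object* $t$, provided $n_t>0$. The object's *size* is $W_t=n_t/\bar n$, where $\bar n$ is the mean count per batch. We allow real sizes.

A *bank with $S\ge1$ slots* keeps sets of objects $M_0=\emptyset$ and $M_t\subseteq M_{t-1}\cup\{t\}$, with $|M_t|\le S$. From the first appearance of the class onward, step $t$ divides one unit of weight among the objects in $M_{t-1}\cup\{t\}$. Each object spreads its share evenly over its pixels. The bank may randomize, inspect the images and know the future.

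Let $w_i$ be the total weight of object $i$ after $T$ steps, with $w_i=0$ if $n_i=0$. The *distortion* is

$$\Delta_T=\frac1{2T}\sum_{i\le T}|w_i-W_i|.$$

It equals $\mathrm{TV}(\bar\mu,\mu)$ when $\bar n$ is the empirical mean and $n_1>0$.

Except in Theorem 1, the $W_t$ are i.i.d. copies of a nonconstant $W\ge0$ with $\mathbb EW=1$. We write

$$p=\mathbb P(W>0),\qquad \delta(x)=\mathbb E(W-x)_+,\qquad D_S=\inf_{\text{banks}}\liminf_{T\to\infty}\mathbb E\Delta_T.$$

We call $W$ *Pareto with index $\alpha>1$* if, for $x>0$,

$$\mathbb P(W>x)=p\min\{1,(x_*/x)^\alpha\},\qquad x_*=\frac{\alpha-1}{\alpha p}.$$

## 4 Optimal Tail-class Memory

### 4.1 Credit Bank

**Motivation.** Call a bank *size-blind* if its choices depend only on independent randomness and on which batches contain the class. This covers the random, FIFO, LIFO and priority-used rules of [1], with every missing class retrieved.

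**Proposition 2.** *For every $S$, a size-blind bank has $\liminf_T\mathbb E\Delta_T\ge\delta(1/p)$.*

The bound is positive unless all objects have the same size. For Pareto sizes it equals $(\alpha-1)^{\alpha-1}/\alpha^\alpha$, which is about $38\%$ at $\alpha=3/2$.

**Detailed Components.** The Credit Bank stores one extra number per object.

> **Algorithm 1: Credit Bank, step $t$**
>
> 1. **Store.** If $W_t>0$, add object $t$ with credit $W_t$.
> 2. **Retrieve.** Pay out one unit of weight, always to the object with the smallest positive credit, and reduce its credit by the amount paid. If all credits reach zero, give the remainder to any one available object.
> 3. **Evict.** If there are $S+1$ objects, remove one with the smallest credit.

**Theorem 1 (Optimality).** *For all $S$, $T$ and $W_1,\dots,W_T\ge0$, the Credit Bank minimizes $\Delta_T$ among all banks with $S$ slots.*

**Remark 1.** All but at most one of the objects used in a step have their credit exhausted in that step. Hence the Credit Bank uses at most $1+p$ objects per step on average, whatever $S$ is. The only statistic it needs is $\bar n$.

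### 4.2 Memory Bounds

For $1<\alpha<2$, let

$$G(v)={}_1F_1(-\alpha;1-\alpha;v)=\sum_{k\ge0}\frac{\alpha}{\alpha-k}\frac{v^k}{k!}.$$

This function is strictly concave and has a maximizer $v_*>0$. Define

$$c_\alpha=\frac{\alpha-1}{\alpha}\max_{0\le v\le v_*}\frac{G'(v)\ln G(v)}{G(v)}.$$

**Theorem 2 (Optimal Distortion).** *The following hold as $S\to\infty$, with constants depending on the law of $W$.*

*(a) If $W$ is bounded with essential supremum $w_{\max}$, then $D_S\sim\operatorname{Var}(W)/(2w_{\max}S)$.*

*(b) If $W$ is Pareto with $\alpha>2$, then $D_S=\Theta(S^{-(\alpha-1)/(\alpha-2)})$.*

*(c) If $W$ is Pareto with $\alpha=2$, then $D_S=e^{-\Theta(\sqrt S)}$.*

*(d) If $W$ is Pareto with $1<\alpha<2$, then $e^{-(c_\alpha+o(1))S}\le D_S\le O(e^{-c_\alpha S})$.*

**Remark 2.** The exponent $c_\alpha$ does not depend on $p$, the frequency of the class. For example, $c_{3/2}\approx0.225$.

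**Theorem 3 (Universal Limit).** *There is an absolute constant $K$ such that, for every size distribution and every $S\ge2$,*

$$D_S\ge(1-p)\exp\big(-S/e-K\sqrt S\ln S\big).$$

*The constant $1/e$ is sharp, since $c_\alpha\to1/e$ as $\alpha\downarrow1$.*

The theorems are proved in Appendix B.

**Discussions.** Real pixel counts are bounded by the resolution. Capping $W$ at $b$ and renormalizing its mean changes $D_S$ by at most $2\delta(b)$, by Lemma 1. The Pareto results thus describe capped sizes until the distortion reaches the order of $\delta(b)$.

The model also has limits. It requires unit weight for the class in every step, which is the purpose of the bank. It ignores the effect of pasting on scores and on overwritten pixels. Our results concern the training objective, and we make no empirical claim about mIoU.

## 5 Conclusion

We identified the optimal tail-class memory bank and determined how its error depends on its capacity. Size-blind rules keep a constant error, while one credit per slot makes the error vanish as the capacity grows. For Pareto sizes the decay changes from polynomial to exponential at index 2, and $1/e$ is the supremum of the possible exponents for a tail class.

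## A Symbol Definitions

| Notation | Description |
|---|---|
| $\bar F(x)$, $d(x)$ | $\mathbb P(W>x)$ and $\mathbb E[W;W>x]$ |
| $U_T$ | Correctly placed weight, $\sum_{i\le T}w_i\wedge W_i$ |
| $\varphi(y)$ | $e^y-1-y$, which lies in $[0,y^2]$ for $y\le1$ |
| $N$, $R$ | Number of positive credits, and the smallest one ($\infty$ if none) |
| $N_x$, $V_x$ | Number of credits above $x$, and sum of credits at most $x$ |
| $[z^k]$ | Coefficient of $z^k$ |
| $K$ | A constant independent of $S$, which may change between lines |

## B Memory Bounds and Their Proofs

### B.1 Preliminary Lemmas

A *schedule* is defined like a bank, except that it may pay less than one unit per step.

**Lemma 1.** *On every stream, the Credit Bank maximizes $U_T$ among all schedules with $S$ slots. The maximum $U_T^*$ satisfies $D_S=1-\lim_T\mathbb EU_T^*/T$.*

*Proof.* For any schedule, define an object's credit as the positive part of its size minus the weight it has received. For $0\le k\le S$, let $\Theta_k(t)$ be $U_t$ plus the sum of the $k$ largest credits in $M_t$. Put $\Theta_{-1}=-\infty$. Then

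$$\Theta_k(t)\le\min\big\{1+\max(\Theta_k(t-1),\Theta_{k-1}(t-1)+W_t),\ \Theta_S(t-1)+W_t\big\}.\tag{1}$$

The first bound holds because $U$ grows by at most one and existing credits never grow. The second holds because $U$ plus the total credit grows by at most $W_t$.

The Credit Bank attains (1). If, after the arrival, the credits outside the largest $k$ sum to at least one, they absorb the whole payment. The largest $k$ are retained, so the first bound is attained. Otherwise those credits are cleared and no positive credit is evicted, so the second bound is attained.

The right side of (1) is monotone in $\Theta(t-1)$. By induction the Credit Bank maximizes every $\Theta_k(t)$, including $\Theta_0(T)=U_T$.

For every bank,

$$2T\Delta_T=\sum_iw_i+\sum_iW_i-2U_T,\tag{2}$$

and $\sum_iw_i$ is $T$ minus the number of steps before the class first appears. Thus $\mathbb E\Delta_T=1-\mathbb EU_T/T+O(1/T)$. Concatenating schedules shows that $\mathbb EU_T^*$ is superadditive, so the limit exists. ∎

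**The truncated bank.** Fix $b\ge1$ and run the Credit Bank on $Y_t=W_t\wedge b$. Give each step a phase $s\in[0,1]$. The arrival occurs at $s=0$, the smallest positive credit then falls at unit speed, and eviction occurs at $s=1$. The next arrival resets $s$ to $0$.

The total credit is bounded and $\mathbb P(W<1)>0$. Hence the credits return to zero in finite mean time, and long-run averages $\langle\cdot\rangle$ exist by the renewal-reward theorem. We repeatedly use *balance*: the long-run rates of change of a bounded function of the state sum to zero.

Let $\iota$ be the fraction of time with $N=0$, and let $\lambda$ be the mean evicted credit per step. Conservation of credit gives $\iota=\delta(b)+\lambda$. Truncation lowers $U_T^*$ by an amount between $0$ and $\sum_i(W_i-b)_+$. Therefore

$$\lambda\le D_S\le\iota=\delta(b)+\lambda.\tag{3}$$

Let $H_m(x)$ be the fraction of time with $N=m$ and $R>x$. A *crossing* of $x$ occurs when payment brings $R$ down to $x$. Let $\rho_m(x)$ be the rate of crossings with $N=m$. Since payment has unit speed,

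$$H_0(x)=\iota,\qquad H_m(x)=\int_x^b\rho_m(y)\,dy\quad(m\ge1,\ 0\le x\le b).\tag{4}$$

Also, $H_m=0$ for $m\ge S+2$.

While $R\le x$, both $N_x$ and $V_x+s$ stay constant. While $R>x$, we have $N_x=N$ and $V_x=0$. A crossing changes $(N_x,V_x)$ from $(N,0)$ to $(N-1,x)$.

**Lemma 2.** *For every $b\ge1$,*

$$D_S+\delta(b)\ge\frac{\mathbb E(W\wedge b-1)^2}{2(S+1)b}.$$

*Proof.* Let $Q,Q'\le Sb$ be the total credits before and after a step. Let $\Lambda\le b$ be the evicted credit and $I\le1$ the time with $N=0$. Then $Q'+\Lambda-I=Q+Y-1$, and $I>0$ forces $Q'=\Lambda=0$. Squaring and averaging gives

$$\mathbb E(Y-1)^2=2\delta(b)\langle Q\rangle+\langle2Q'\Lambda+\Lambda^2+I^2\rangle\le2Sb\,\delta(b)+(2S+1)b\lambda+\iota\le2(S+1)b\,\iota.$$

By (3), $\iota\le D_S+\delta(b)$. ∎

**Lemma 3.** *Suppose $m_2=1+\mathbb EW^2<\infty$. Let $0<x_0<\dots<x_J$ and $B_0,\dots,B_J>0$ satisfy*

$$B_0+\sum_{j=1}^JB_j/x_{j-1}+J+1\le S.$$

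*Put $X_j=W1_{\{W\le x_j\}}-1$ and $d_j=d(x_j)$. Then*

$$D_S\le d_J+\sum_{j=0}^J\min\Big\{\frac{\mathbb EX_j^2}{2B_j},\ \frac{d_j}{e^{d_jB_j/m_2}-1}\Big\},$$

*where the second entry is omitted if $d_j=0$.*

*Proof.* We construct a schedule. Ignore sizes above $x_J$. Put sizes in $(x_{j-1},x_j]$ in group $j$, with $x_{-1}=0$. Pay lower groups first, and older objects first within a group. Let $Q_j$ be the total credit in groups $0,\dots,j$. After paying, for $j=0,\dots,J$ in turn, write off the excess $O_j$ of $Q_j$ over $B_j$, in the same order as payment. Discard objects with no credit left.

Only the oldest object of a group can be partly reduced. Hence group $j\ge1$ holds at most $B_j/x_{j-1}+1$ objects. An object of group 0 leaves within $\lceil B_0\rceil$ further steps, so that group holds at most $B_0+1$ objects. Thus $S$ slots suffice.

Let $Q_j,Q_j'$ be the values before and after a step. We have $Q_j'\le\min\{B_j,(Q_j+X_j)_+\}$, and $O_j>0$ implies $B_j+O_j\le Q_j+X_j$. Any differentiable convex $\phi$ minimized at $0$ therefore satisfies

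$$\phi(Q_j')+\phi'(B_j)O_j\le\phi(Q_j+X_j).$$

Since $\mathbb EX_j=-d_j\le0$, taking $\phi(y)=y^2$ bounds the long-run mean of $O_j$ by the first entry.

For the second entry, let $\theta=d_j/m_2$. Then $\theta x_j\le1$, so $\mathbb Ee^{\theta X_j}\le1-\theta d_j+\theta^2m_2=1$. With $\phi(y)=\varphi(\theta y)$ this gives $\mathbb E\phi(y+X_j)\le\phi(y)+\theta d_j$, which yields the second entry.

Finally, $U_T\ge\sum_tW_t1_{\{W_t\le x_J\}}-\sum_{t,j}O_j-B_J$. Apply Lemma 1. ∎

### B.2 Key Lemmas

For Pareto sizes and $x\ge x_*$, we have $d(x)=\alpha\delta(x)=\frac{\alpha}{\alpha-1}x\bar F(x)$. Expanding the exponentials gives

$$
\begin{aligned}
G_x(u)&:=\frac{e^{u/x}-\mathbb E[e^{uW/x};W\le x]}{\bar F(x)}\\
&=1+\frac{\alpha u}{\alpha-1}-\alpha\int_{x_*/x}^1\frac{\varphi(uy)}{y^{\alpha+1}}\,dy+\frac{\varphi(u/x)}{\bar F(x)}.
\end{aligned}\tag{5}
$$

For $1<\alpha<2$, the series for $G$ gives

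$$G(u)=1+\frac{\alpha u}{\alpha-1}-\alpha\int_0^1\frac{\varphi(uy)}{y^{\alpha+1}}\,dy,\qquad uG'(u)=\alpha(G(u)-e^u).\tag{6}$$

In this range $G^{(k)}<0$ on $\mathbb R$ for $k\ge2$, and $G\to-\infty$ at both ends. Moreover $G_x\ge G$ on $\mathbb R$, and $G_x\to G$ locally uniformly on $\mathbb C$ as $x\to\infty$.

**Lemma 4.** *Let $W$ be Pareto and $b>\max(1,x_*)$. Suppose $v>0$ and $e^v<z\le G_x(v)$ for all $x\in[x_*,b)$. Then*

$$\lambda\le\iota\,z^{-S}(Kb)^\beta,\qquad\beta=\frac{vz}{z-e^v},$$

*where $K$ depends only on $x_*$ and an upper bound for $v$. In particular, $z^S\ge2(Kb)^\beta$ implies $D_S\le2\delta(b)$.*

*Proof.* For $0<x<b$, put $\psi=v/\max(x,x_*)$ and $\Psi=z^{N_x}e^{\psi(V_x+s)}$. This function changes as follows.

- An arrival multiplies it in mean by $e^{-\psi}(z\bar F(x)+\mathbb E[e^{\psi W};W\le x])\le1$. For $x<x_*$, this factor equals its value at $x_*$.
- It is constant while $R\le x$, and grows at rate at most $\psi e^\psi z^N$ while $R>x$.
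- A crossing lowers it by at least $z^N(1-e^v/z)$.
- An eviction does not increase it.

Let $H=\sum_mz^mH_m$. Balance and (4) give $-(1-e^v/z)H'\le\psi e^\psi H$ almost everywhere. We have $H(b)=\iota$ and $\int_0^b\psi e^\psi dx\le v\ln(Kb)$. Hence $\langle z^N\rangle=H(0)\le\iota(Kb)^\beta$.

The evicted credit is at most $Y_t$, and it is zero unless step $t$ begins with $S$ positive credits. That event is independent of $Y_t$ and forces $N\ge S$ throughout step $t-1$. Since $\mathbb EY\le1$, we get $\lambda\le\langle1_{\{N\ge S\}}\rangle\le z^{-S}\langle z^N\rangle$. The last claim follows from (3). ∎

The next lemma goes in the opposite direction. Unless credit is lost, occupied slots accumulate as we move down through the size scales.

**Lemma 5.** *Let $W$ be Pareto with $1<\alpha<2$, and let $0<\gamma<\gamma_*:=(\alpha-1)/c_\alpha$. There are positive integers $k,L$ with $k\ge\gamma L$, and constants $x_1,K\ge1$, all independent of $S$ and $b$, such that*

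$$H_{n+k}(xe^{-L})\ge2H_n(x)-K\lambda\qquad(n\ge0,\ x_1e^L\le x\le b).$$

*Proof.* **Step 1: a positive power series.** Let $u(z)$ be the inverse of $G$ on $(-\infty,v_*)$, defined for $z<z_*:=G(v_*)$. Note that $z_*>1$ and $u(1)=0$. Write $u(z)=-u_0+\sum_{j\ge1}u_jz^j$ near zero.

By (6), $G(-u_0+y)=g_1y-\sum_{i\ge2}g_iy^i$ with every $g_i>0$. Solving $g_1y=z+\sum_{i\ge2}g_iy^i$ recursively shows that every $u_j>0$. By Pringsheim's theorem, a series with nonnegative coefficients is singular at its radius of convergence. Since $u$ is analytic along $[0,z_*)$, its series converges there.

By (6),

$$A(z):=\frac{zu(z)}{z-e^{u(z)}}=\alpha zu'(z)=\sum_{j\ge1}A_jz^j,\qquad A_j>0.$$

Since $G'(v_*)=0$, this series diverges for $z\ge z_*$. Substituting $z=G(v)$ shows that $\inf_{z>1}A(z)/\ln z=\gamma_*$.

**Step 2: the choice of $k$ and $L$.** Cramér's theorem [14] states that i.i.d. nonnegative integer variables $\xi_i$ satisfy

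$$\lim_{L\to\infty}\frac1L\ln\mathbb P(\xi_1+\dots+\xi_L\ge\gamma L)=\inf_{z\ge1}\{\ln\mathbb Ez^{\xi_1}-\gamma\ln z\}.$$

Apply it to the compound Poisson law with generating function $e^{A(z)-A(1)}$. For $z\ge1$ we have $A(z)-\gamma\ln z\ge(1-\gamma/\gamma_*)A(1)>0$. Hence $\sum_{k\ge\gamma L}[z^k]e^{LA(z)}$ grows exponentially in $L$.

For a fixed $z_1\in(1,z_*)$, the terms with $k>LA(z_1)/\ln z_1$ sum to at most one. Only $O(L)$ terms remain, so we can fix $L$ and $k\ge\gamma L$ with

$$[z^k]e^{LA(z)}\ge3.\tag{7}$$

**Step 3: harmonic functions.** Since $G_x\to G$ and $G'(-u_0)\ne0$, for large $x$ there is an analytic solution $u_x(z)$ of $G_x(u_x(z))=z$ on a fixed disc around zero. Its Taylor coefficients are real and converge to those of $u$. For $j\le k+1$ and $y\ge0$, define

$$\Phi_j(y)=1-\sum_{0\le i<j}[z^i]e^{yu_x(z)}.$$

In particular, $\Phi_j=1$ for $j\le0$.

For large $x$, the coefficients $[z^i]u_x$ with $1\le i\le k$ are positive and sum to less than $-u_x(0)$. Consider a compound Poisson process with total rate $-u_x(0)$, whose jumps of size $i\le k$ have rate $[z^i]u_x$ and whose remaining jumps have size $k+1$. Then $\Phi_j(y)$ is the probability that it has reached $j$ by time $y$. Hence $\Phi_j$ takes values in $[0,1]$, is nondecreasing, and is $2u_0$-Lipschitz.

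The equation $G_x(u_x)=z$ reads $e^{u_x/x}=z\bar F(x)+\mathbb E[e^{u_xW/x};W\le x]$. Multiplying by $e^{yu_x}$ and summing coefficients gives

$$\Phi_j(y+1/x)=\bar F(x)\Phi_{j-1}(y)+\mathbb E[\Phi_j(y+W/x);W\le x].\tag{8}$$

As $x\to\infty$, uniformly in $s\in[0,1]$ and $1\le j\le k+1$,

$$\Phi_j(s/x)\to0,\qquad\Phi_j'(s/x)\to q_j:=\sum_{i\ge j}u_i>0,$$

$$\Phi_j(1+s/x)\to P_j:=1-\sum_{i<j}[z^i]e^{u(z)}\in(0,1).$$

**Step 4: balance.** Fix $n\ge0$, $1\le j\le k$ and a large $x<b$. With $y=(V_x+s)/x$, define

$$\Psi=\begin{cases}\Phi_{n+j-N_x}(y),&N_x\ge n,\\ \big(\Phi_{j+1}(y)-\Phi_{j+1}(1/x)\big)_+,&N_x=n-1,\\ 0,&N_x<n-1.\end{cases}$$

Its changes are listed below. Here $o(1)$ refers to $x\to\infty$ and is uniform in $n,S,b$.

- An arrival changes $\Psi$ by a nonnegative amount in mean. For $N_x\ge n$ this is (8), and for $N_x<n-1$ it is trivial. For $N_x=n-1$, the new value is nonnegative and at least the new $\Phi_{n+j-N_x}(y)$ minus $\Phi_{j+1}(1/x)$, so (8) applies again.
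- Between crossings, payment does not decrease $\Psi$. While $R>x$ and $N=n+i$ with $0\le i<j$, it grows at rate $(q_{j-i}+o(1))/x$.
- A crossing with $N=n+i$ changes $\Psi$ by $P_{j-i+1}+o(1)$ if $0\le i<j$, and by $P_1-1+o(1)$ if $i=j$. Other crossings leave it unchanged.
- Evicting a credit $r$ lowers $\Psi$ by at most $Kr/x$. Use the Lipschitz bound if $r\le x$, and $0\le\Psi\le1$ otherwise.

Dropping the positive crossing term with $i=0$, balance gives

$$(1-P_1+o(1))\,x\rho_{n+j}(x)\ge\sum_{i=1}^{j-1}(P_{j-i+1}-o(1))\,x\rho_{n+i}(x)+\sum_{i=0}^{j-1}(q_{j-i}-o(1))H_{n+i}(x)-K\lambda.$$

This is a triangular system with positive coefficients. Its limiting generating functions are

$$q(z)=\sum_{j\ge1}q_jz^j=\frac{-zu(z)}{1-z},\qquad P(z)=\sum_{j\ge0}P_{j+1}z^j=\frac{1-e^{u(z)}}{1-z},$$

and they satisfy $q/(1-P)=A$. Successive substitution therefore shows that, for each $\eta>0$, there is an $x_1$ such that

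$$x\rho_{n+j}(x)\ge(1-\eta)\sum_{i=0}^{j-1}A_{j-i}H_{n+i}(x)-K\lambda\qquad(x_1\le x<b,\ 1\le j\le k).\tag{9}$$

**Step 5: integration.** Put $h_j(t)=H_{n+j}(xe^{-t})$ for $0\le t\le L$. Then $h_0(t)\ge H_n(x)$ and $h_j(0)\ge0$. For $j\ge1$, (4) and (9) give $h_j'\ge(1-\eta)\sum_{i<j}A_{j-i}h_i-K\lambda$. By induction on $j$,

$$h_j(t)\ge H_n(x)\,[z^j]e^{(1-\eta)tA(z)}-K\lambda.$$

Take $j=k$, $t=L$ and $\eta$ small, and use (7). ∎

The last lemma holds for every size distribution. Write $H_{\ge n}=\sum_{m\ge n}H_m$. Let $\pi_n(x)$ be the fraction of steps that begin, before the arrival, with $N_x\ge n$.

**Lemma 6.** *For $0\le x\le b$,*

$$H_{\ge n+1}(x)\ge\int_x^b\bar F(y)\pi_n(y)\,dy-\lambda\qquad(n\ge0),\tag{10}$$

$$\delta(x)\pi_n(x)\ge H_{\ge n}(x+1)-\lambda\qquad(n\ge1).\tag{11}$$

*Proof.* For $0<y<b$, the function $(N_y-n)_+$ increases at rate $\bar F(y)\pi_n(y)$. It decreases only at crossings with $N\ge n+1$ and at evictions of a credit above $y$. The rate of such evictions integrates over $y$ to at most $\lambda$. Balance and (4) give (10).

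For (11), order the credits as $r_1\ge r_2\ge\cdots$, padded with zeros, and put $r_0=\infty$. Let

$$\Psi=1_{\{r_n>x\}}\Big(s+\sum_{i\ge n}\big(r_i\wedge(x+1)\big)-(x+1)\Big)_+.$$

An arrival adds the element $Y\wedge r_{n-1}$ to the credits of rank at least $n$, and lowers $s$ by one. If $r_n>x$, the sum gains at least $Y\wedge x$, so $\Psi$ falls in mean by at most $\delta(x)$. If $r_n\le x$, then $\Psi=0$ and it cannot fall.

During payment, $\Psi$ grows at unit rate if $N\ge n$ and $R>x+1$, and is otherwise constant. It does not jump when $r_n$ reaches $x$, because its value is then $(s-1)_+=0$. An eviction lowers it by at most the evicted credit. Balance gives (11). ∎

### B.3 Proof of the Main Results

**Proof of Theorem 1.** In (2), only $U_T$ depends on the bank. Apply the pathwise part of Lemma 1. ∎

**Proof of Theorem 2.**

*(a)* Lemma 2 with $b=w_{\max}$ gives the lower bound. For the upper bound, fix $\eta\in(0,1)$ and apply Lemma 3 with $J=1$ and

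$$x_0=(1-\eta)w_{\max},\quad x_1=w_{\max},\quad B_0=\eta S-2,\quad B_1=(1-\eta)Sx_0.$$

Here $d_0>0$ and $d_1=0$. Thus $D_S\le e^{-\Omega(S)}+\operatorname{Var}(W)/(2(1-\eta)^2w_{\max}S)$. Let $S\to\infty$ and then $\eta\to0$.

*(b)* Apply Lemma 2 with $b=MS^{1/(\alpha-2)}$. Its right side is at least $\mathbb E(1-W)_+^2/(4Sb)$, while $\delta(b)=O(M^{2-\alpha}/(Sb))$. A large constant $M$ gives the lower bound.

For the upper bound, apply Lemma 3 with $x_j=2^jx_*$ and $B_j=2^{\kappa(J-j)}/d_j$, where $\kappa=(\alpha-2)/2$. Since $d_j\asymp x_j^{1-\alpha}$, we have $B_j/x_j\asymp x_J^{\alpha-2}2^{-\kappa(J-j)}$. Hence $O(x_J^{\alpha-2})$ slots suffice, and

$$D_S\le d_J\Big(1+\sum_{i\ge0}\frac{2^{(\alpha-1)i}}{\exp(2^{\kappa i}/m_2)-1}\Big)=O(x_J^{1-\alpha}).$$

Choose an admissible $J$ with $x_J^{\alpha-2}\asymp S$.

*(c)* Take $b=e^{\sqrt S/4}$, $v=1/(4\ln(b/x_*))$ and $z=1+3v/2$. For large $S$ and $x_*\le x<b$, (5) gives

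$$G_x(v)\ge1+2v-2v^2\ln(b/x_*)=z>e^v.$$

In Lemma 4 we have $\beta\to2$ and $\ln z^S\sim\frac32\sqrt S$. Hence $D_S\le2\delta(b)=O(e^{-\sqrt S/4})$.

For the lower bound, take $b=e^{3\sqrt S}$ and suppose that $\lambda\le1/((S+1)b)$. Fix $x\in[x_*,b)$ and put $X=W1_{\{W\le x\}}-1$. Let $V_x,V_x'$ be the values before and after a step, and let $\Lambda$ be the evicted credit. Then $V_x'\ge(V_x+X)_+-\Lambda$ and $-1\le V_x+X\le(S+1)x$. Therefore

$$V_x'^2\ge(V_x+X)^2-1-2(S+1)x\Lambda.$$

Averaging over steps gives $2d(x)\langle V_x\rangle\ge\mathbb EX^2-3$.

With $C=px_*^2$, we have $d(x)=2C/x$ and $\mathbb EX^2\ge2C\ln(x/x_*)-1$. Thus $\langle V_x\rangle\ge x(\frac12\ln(x/x_*)-1/C)$. Between steps $N\le S$, and $N=\int_0^\infty V_xx^{-2}dx$, an identity also used in [11]. It follows that

$$S\ge\tfrac14\ln^2(b/x_*)-O(\ln b)=\tfrac94S-O(\sqrt S),$$

which fails for large $S$. By (3), $D_S\ge\lambda>e^{-3\sqrt S}/(S+1)$.

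*(d)* Let $v\in(0,v_*)$ attain the maximum defining $c_\alpha$, and put $z=G(v)$. By (6), $e^v<z\le G_x(v)$ and $\beta=\alpha G(v)/G'(v)$. Choose $b$ with $2(Kb)^\beta=z^S$. Lemma 4 gives

$$D_S=O(b^{1-\alpha})=O\big(z^{-(\alpha-1)S/\beta}\big)=O(e^{-c_\alpha S}).$$

For the lower bound, take $k,L,x_1,K$ from Lemma 5. Put $J=\lceil(S+2)/k\rceil$ and $b=x_1e^{JL}$. Suppose $K\lambda\le\iota$. Starting from $H_0(b)=\iota$, Lemma 5 gives $H_{jk}(be^{-jL})\ge\iota>0$ for every $j\le J$. This contradicts $H_{Jk}=0$. Therefore

$$D_S\ge\lambda>\iota/K\ge\delta(b)/K=\Omega(e^{-(\alpha-1)S/\gamma}).$$

Let $\gamma\uparrow(\alpha-1)/c_\alpha$. ∎

**Proof of Theorem 3.** We may assume $p<1$. Put $x_1=20S^2$. Lemma 2 gives $D_S+\delta(x_1)\ge(1-p)/(60S^3)$. If $D_S\ge\delta(x_1)$, we are done. Otherwise,

$$\delta(x_1)\ge\frac{1-p}{120S^3}.\tag{12}$$

Choose $\varepsilon\in(D_S,\delta(x_1))$ and $b$ with $\delta(b)=\varepsilon$. By (3), $\lambda<\varepsilon$.

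For $y\in[x_1,b]$, Lemma 2 at level $y+1$ gives

$$\frac{\bar F(y)(y-1)^2}{2(S+1)(y+1)}\le D_S+\delta(y+1)\le2\delta(y).$$

Hence $\bar F(y)\le\delta(y)/S$, and so $\delta(y+1)\ge\delta(y)-\bar F(y)\ge e^{-2/S}\delta(y)$.

Change variables to $t=\ln(\delta(y)/\varepsilon)\in[0,t_*]$, where $t_*=\ln(\delta(x_1)/\varepsilon)$. Then $dt=-\bar F(y)\,dy/\delta(y)$, and $h_n(t):=H_{\ge n}(y)/\varepsilon$ is nondecreasing. Since $\pi_0=1$, (10) gives $h_1(t)\ge e^t-2$. For $n\ge1$ and $t\ge2/S$, (10) and (11) give

$$h_{n+1}(t)\ge\int_0^{t-2/S}(h_n(t')-1)_+\,dt'-1.$$

To remove the shift, put $g_n(t)=h_n(t+2n/S)$ for $1\le n\le3S$ and $0\le t\le t_*-6$. Within this range,

$$g_1(t)\ge e^t-2,\qquad g_{n+1}(t)\ge\int_0^t(g_n(t')-1)_+\,dt'-1.$$

Induction on $j$ now yields, for $y\ge0$,

$$g_{n+j}(t+y)\ge g_n(t)\frac{y^j}{j!}-(2e^y-1).\tag{13}$$

Let $k=\lceil\sqrt S\rceil$ and $L=(2\,k!)^{1/k}=k/e+O(\ln k)$. (The same comparison of $L^k$ with $k!$ produces the constant $e$ in the height of random recursive trees [15].) By (13), $g_n(t)\ge2e^L$ implies $g_{n+k}(t+L)\ge2e^L$. Also, $g_1(L+2)\ge2e^L$.

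Put $J=\lceil(S+1)/k\rceil$, so that $S+2\le1+Jk\le3S$. If $t_*\ge(J+1)L+8$, then $J$ iterations make $g_{1+Jk}$ positive somewhere. This is impossible because $N\le S+1$. Thus

$$t_*<(J+1)L+8=S/e+O(\sqrt S\ln S),$$

with an absolute constant. Combine this with (12) and let $\varepsilon\downarrow D_S$.

It remains to prove sharpness. On $[0,v_*]$ we have $0\le G'\le\alpha/(\alpha-1)$ and $(\ln G)/G\le1/e$, so $c_\alpha\le1/e$. Now take $v=(\alpha-1)(e-1)$ and let $\alpha\downarrow1$. The series gives $G(v)\to e$ and $(\alpha-1)G'(v)/\alpha\to1$. In particular $v<v_*$ eventually, and $c_\alpha\to1/e$. ∎

## C Proofs of the Propositions

**Proof of Proposition 1.** When one pixel is fixed, $(1-f(x)+f(x'))^2$ ranges over an interval of length at most 3. Changing one measure at a time gives the upper bound.

For the lower bound, set $f=1$ on the second class. On the first class, let $f$ be the indicator of a set attaining $\Delta$. The integrand takes the values 1 and 4, so the losses differ by $3\Delta$. Setting $f=0$ on the first class and using an indicator on the second gives $3\Delta'$. ∎

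**Proof of Proposition 2.** The function $\phi(y)=\mathbb E[W\wedge y\mid W>0]$ is concave and nondecreasing. Hence $\phi(y)\le\phi(1/p)+\kappa(y-1/p)$ for some $\kappa\ge0$.

Condition on the presence indicators and on the bank's randomness. The $w_i$ are then fixed, and the mean of $U_T$ is the sum of $\phi(w_i)$ over the objects. There are $pT$ objects in expectation, and their weights sum to at most $T$. Therefore

$$\mathbb EU_T\le pT\phi(1/p)=T\big(1-\delta(1/p)\big).$$

The claim follows from (2). ∎
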